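# ProxSkip: The Coin Changes Only One Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxSkip minimizes a smooth strongly convex function plus a convex regularizer while calling the proximity operator only with probability $p$. Its linear rate is the main theorem of Malinovskii's dissertation on federated optimization. We give a short proof of that theorem from the definitions, with the same hypotheses, Lyapunov function and constants. The Lyapunov function splits into a squared norm that does not depend on the coin flip and an inner product that every prox call makes nonpositive. The expectation over the coin is then bounded by completing one square. The argument extends to stochastic gradients and inexact prox calls.

## 1 Introduction

Consider the composite problem
$$
\min_{x\in\mathbb R^d}\ f(x)+\psi(x), \tag{1}
$$
with $f$ smooth and $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex. The regime of interest is one where gradients of $f$ are cheap and the map
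$$
\operatorname{prox}_{\lambda\psi}(z):=\arg\min_y\Big\{\psi(y)+\tfrac1{2\lambda}\|y-z\|^2\Big\}
$$
is costly. In federated learning, each evaluation of this map is a round of communication.

### 1.1 Skipping the prox

The ProxSkip method of Mishchenko, Malinovsky, Stich and Richtárik (2022) takes a stepsize $\gamma>0$, a probability $p\in(0,1]$ and arbitrary $x^0,h^0\in\mathbb R^d$. With independent coins $\theta_t\sim\mathrm{Bernoulli}(p)$, it iterates
$$
\hat x^{t+1}=x^t-\gamma\big(\nabla f(x^t)-h^t\big), \tag{2a}
$$
$$
x^{t+1}=\begin{cases}\operatorname{prox}_{\frac\gamma p\psi}\big(\hat x^{t+1}-\frac\gamma p h^t\big)&\text{if }\theta_t=1,\\[2pt] \hat x^{t+1}&\text{if }\theta_t=0,\end{cases} \tag{2b}
$$
$$
h^{t+1}=h^t+\tfrac p\gamma\big(x^{t+1}-\hat x^{t+1}\big). \tag{2c}
$$

The dissertation of Malinovskii (2026) collects seven projects. The result it presents under the heading "Main Theorem" (Theorem 1, Section 2.3.4) says that (2) contracts in mean square by the factor $1-\min\{\gamma\mu,p^2\}$, where $\mu$ is the strong convexity constant of $f$. That is the theorem we reprove.

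### 1.2 Earlier analyses

The original proof, which the dissertation reproduces, rests on three lemmas: firm nonexpansiveness of the prox, a one-step bound, and contraction of the gradient step. The one-step bound takes five steps. It writes the solution as a fixed point of the prox, evaluates the Lyapunov function for each outcome of the coin, puts one outcome in the form required by firm nonexpansiveness, and then expands and recombines the squares. Malinovsky, Yi and Richtárik (2022), Maranjyan, Safaryan and Richtárik (2022), and Zhang et al. (2023) reuse this template.

Condat and Richtárik (2023) obtain the result, with a better gradient factor, as a special case of a general theorem on randomized primal–dual splitting. Hu and Huang (2023) modify the Lyapunov function to get a faster rate for small $p$. Guo et al. (2026) give a direct computation for decentralized methods, where the skipped operation is linear rather than a general prox.

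## 2 Contributions

**A shorter proof.** By (2c), the vector $x^{t+1}-\frac\gamma p h^{t+1}$ is the same for both outcomes of the coin. We expand the Lyapunov function around this vector *before* distinguishing the outcomes. Only a scalar is then left to average, and after a prox call only its sign is needed. Table 1 lists what this removes. The complete argument is in Sections 3.1–3.3.

*Table 1: Two proofs of the same theorem.*

| | Malinovskii (2026) | This paper |
|---|---|---|
| Input on $\psi$ | Firm nonexpansiveness and a fixed-point equation, both quoted | First-order optimality |
| Terms that depend on the coin | Two squared norms for each outcome | One inner product |
| Algebra for the one-step bound | Change of variables and two rounds of expansion | One completed square |
| Input on $f$ | Strong convexity and a quoted gradient–Bregman inequality | The two quadratic bounds (3) |

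**Extensions.** The same computation gives the stochastic and variance-reduced theorems of the dissertation (its Theorems 2 and 4). It also allows errors in the prox. See Section 5.

**What is borrowed.** The Lyapunov function and the one-step bound (7) are due to Mishchenko et al. (2022); our contribution is the derivation. Lemma 1 is monotonicity of the subdifferential. Expanding a square and discarding a monotone cross term goes back to Minty (1962). It is the usual route to firm nonexpansiveness, and Condat and Richtárik (2024) use it directly for Point-SAGA. Here it covers the skipped step as well. Lemma 2 is the textbook descent argument (Nesterov, 2004, proof of Theorem 2.1.5), run with stepsize $\gamma$. As we recall it, the Lyapunov function of Hu and Huang (2023) also contains the inner product of the two errors, though we have not compared the proofs line by line.

## 3 Theory

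### 3.1 Assumptions

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. Thus, for all $x,y$,
$$
\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2. \tag{3}
$$

**Assumption 2.** The regularizer $\psi$ is convex, closed and proper.

Let $x^\star$ be the unique solution of (1), and put
$$
h^\star:=\nabla f(x^\star),\qquad D(x):=f(x)-f(x^\star)-\langle h^\star,x-x^\star\rangle .
$$
The function $D$ differs from $f$ by an affine function, so it also satisfies (3). Moreover $D\ge0=D(x^\star)$ and $\nabla D=\nabla f-h^\star$.

About $\psi$ we use only the first-order optimality condition (Appendix A). If $s$ is differentiable and $x$ minimizes $s+\psi$, then
$$
\langle\nabla s(x),x-y\rangle\le\psi(y)-\psi(x)\qquad\text{for all }y. \tag{4}
$$

### 3.2 Two elementary lemmas

**Lemma 1 (prox step).** *If $\theta_t=1$, then $\langle x^{t+1}-x^\star,\,h^{t+1}-h^\star\rangle\le0$.*

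*Proof.* The point $x^{t+1}$ minimizes $s+\psi$ for $s(y)=\frac p{2\gamma}\|y-\hat x^{t+1}+\frac\gamma ph^t\|^2$, and (2c) says that $\nabla s(x^{t+1})=h^{t+1}$. The point $x^\star$ minimizes $f+\psi$. Applying (4) to each gives
$$
\langle h^{t+1},x^{t+1}-x^\star\rangle\le\psi(x^\star)-\psi(x^{t+1})\le\langle h^\star,x^{t+1}-x^\star\rangle. \qquad\square
$$

**Lemma 2 (gradient step).** *If $0<\gamma\le1/L$, then $\|x-x^\star-\gamma\nabla D(x)\|^2\le(1-\gamma\mu)\|x-x^\star\|^2$ for all $x$.*

*Proof.* Write $u=x-x^\star$ and $r=\nabla D(x)$. Apply (3) to $D$, using the upper bound at $y=x-\gamma r$ and then the lower bound at $y=x^\star$:
$$
0\le D(x-\gamma r)\le D(x)-\tfrac\gamma2\|r\|^2\le\langle r,u\rangle-\tfrac\mu2\|u\|^2-\tfrac\gamma2\|r\|^2=\frac{(1-\gamma\mu)\|u\|^2-\|u-\gamma r\|^2}{2\gamma}. \qquad\square
$$

### 3.3 Main theorem

**Theorem 1.** *Under Assumptions 1 and 2, take $0<\gamma\le1/L$ and $0<p\le1$. Define*
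$$
\Psi^{(t)}:=\|x^t-x^\star\|^2+\frac{\gamma^2}{p^2}\|h^t-h^\star\|^2,\qquad\zeta:=\min\{\gamma\mu,p^2\}.
$$
*Then $\mathbb E[\Psi^{(T)}]\le(1-\zeta)^T\,\Psi^{(0)}$ for every $T\ge0$.*

*Proof.* Put $u^t=x^t-x^\star$, $v^t=\frac\gamma p(h^t-h^\star)$ and $\hat u=\hat x^{t+1}-x^\star$, so that $\Psi^{(t)}=\|u^t\|^2+\|v^t\|^2$. Steps (2a) and (2c) read
$$
\hat u-pv^t=u^t-\gamma\nabla D(x^t),\qquad u^{t+1}-v^{t+1}=\hat u-v^t. \tag{5}
$$
Squaring the second identity gives, for either outcome of the coin,
$$
\Psi^{(t+1)}=\|\hat u-v^t\|^2+2\langle u^{t+1},v^{t+1}\rangle. \tag{6}
$$
With probability $1-p$ the prox is skipped, and the inner product equals $\langle\hat u,v^t\rangle$. Otherwise it is at most $0$, by Lemma 1. Writing $\mathbb E_t$ for the expectation over $\theta_t$ given the past, we get
$$
\mathbb E_t[\Psi^{(t+1)}]\le\|\hat u-v^t\|^2+2(1-p)\langle\hat u,v^t\rangle=\|\hat u-pv^t\|^2+(1-p^2)\|v^t\|^2. \tag{7}
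$$
By (5) and Lemma 2, $\|\hat u-pv^t\|^2\le(1-\gamma\mu)\|u^t\|^2$. Hence $\mathbb E_t[\Psi^{(t+1)}]\le(1-\zeta)\Psi^{(t)}$. Take full expectations and iterate. $\square$

### 3.4 Choosing the parameters

**Corollary 1.** *Let $\kappa=L/\mu$, $\gamma=1/L$, $p=1/\sqrt\kappa$ and $0<\varepsilon<1$. After $T=\lceil\kappa\log\frac1\varepsilon\rceil$ iterations, $\mathbb E[\Psi^{(T)}]\le\varepsilon\Psi^{(0)}$. The expected number of prox calls is at most $\sqrt\kappa\log\frac1\varepsilon+1$.*

*Proof.* Here $\zeta=1/\kappa$, so $(1-\zeta)^T\le e^{-T/\kappa}\le\varepsilon$. The expected number of calls is $pT$. $\square$

## 4 Application to Federated Learning

Suppose that $M\ge2$ clients hold $L$-smooth, $\mu$-strongly convex losses $f_1,\dots,f_M$. On $\mathbb R^{Md}$, take $f(x)=\sum_mf_m(x_m)$ and let $\psi$ be the indicator function of the subspace $\mathcal C=\{x_1=\dots=x_M\}$. Its orthogonal complement is $\mathcal C^\perp=\{h:\sum_mh_m=0\}$, and $h^\star\in\mathcal C^\perp$ by optimality.

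The prox is the orthogonal projection onto $\mathcal C$. If $h^t\in\mathcal C^\perp$, a prox call in (2b) therefore averages the local vectors $\hat x^{t+1}_m$, and (2c) keeps $h^{t+1}$ in $\mathcal C^\perp$. Started from $h^0\in\mathcal C^\perp$, iteration (2) is the local training method Scaffnew of Mishchenko et al. (2022). Corollary 1 bounds its expected number of communication rounds by $\sqrt\kappa\log\frac1\varepsilon+1$, however much the losses differ.

**The one-step bound is exact here.** After a communication, $u^{t+1}\in\mathcal C$ and $v^{t+1}\in\mathcal C^\perp$. The inner product in (6) vanishes, so (7) is an equality. In particular, $x^0=x^\star$ and $h^0\ne h^\star$ give $\mathbb E[\Psi^{(1)}]=(1-p^2)\Psi^{(0)}$. For this Lyapunov function, $\zeta$ thus cannot be replaced by any number larger than $p^2$. This is the limitation that Hu and Huang (2023) address.

## 5 Extensions

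Identity (6) follows from (2c) alone. It survives any change in how $\hat x^{t+1}$ and $x^{t+1}$ are computed, and we use this freedom in two ways. The proofs are in Appendix B.

### 5.1 Stochastic gradients

Replace $\nabla f(x^t)$ in (2a) by a random vector $g^t$. Let $\mathcal F_t$ be the history before iteration $t$, and draw $\theta_t$ independently of $(\mathcal F_t,g^t)$. The following model is due to Gorbunov, Hanzely and Richtárik (2020).

**Assumption 3.** We have $\mathbb E[g^t\mid\mathcal F_t]=\nabla f(x^t)$. There are $\mathcal F_t$-measurable variables $\sigma^{(t)}\ge0$, with $\sigma^{(0)}$ deterministic, and constants $A,B,C,\tilde A,\tilde B,\tilde C\ge0$, with $\tilde B<1$, such that
$$
\mathbb E\big[\|g^t-h^\star\|^2\mid\mathcal F_t\big]\le2AD(x^t)+B\sigma^{(t)}+C, \tag{8}
$$
$$
\mathbb E\big[\sigma^{(t+1)}\mid\mathcal F_t\big]\le2\tilde AD(x^t)+\tilde B\sigma^{(t)}+\tilde C. \tag{9}
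$$

**Theorem 2.** *Let $f$ be differentiable and $\mu$-strongly convex, and let Assumptions 2 and 3 hold. If $B>0$, fix $W>B/(1-\tilde B)$ and put $\beta=\tilde B+B/W$. If $B=0$, put $W=0$ and $\beta=\tilde B$. Take $p\in(0,1]$ and $\gamma>0$ with $\gamma(A+W\tilde A)\le1$. Then $V^{(t)}:=\Psi^{(t)}+\gamma^2W\sigma^{(t)}$ satisfies*
$$
\mathbb E[V^{(T)}]\le(1-\rho)^TV^{(0)}+\frac{\gamma^2(C+W\tilde C)}{\rho},\qquad\rho:=\min\{\gamma\mu,\,p^2,\,1-\beta\}.
$$

This gives Theorem 4 of the dissertation, on ProxSkip-VR. The case $B=\tilde A=\tilde B=\tilde C=0$, $\sigma^{(t)}\equiv0$ gives its Theorem 2, on SProxSkip.

### 5.2 Inexact prox calls

An expensive prox is often computed approximately. We measure the error by an approximate subgradient condition, as in Villa et al. (2013).

**Theorem 3.** *In the setting of Theorem 1, let $\delta\ge0$. Replace the prox in (2b) by any deterministic routine whose output satisfies $\psi(x^{t+1})<\infty$ and*
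$$
\langle h^{t+1},x^{t+1}-y\rangle\le\psi(y)-\psi(x^{t+1})+\delta\qquad\text{for all }y,
$$
*with $h^{t+1}$ given by (2c). Then $\mathbb E[\Psi^{(T)}]\le(1-\zeta)^T\Psi^{(0)}+2\gamma\delta/\zeta$.*

## Appendix A: Basic Facts

The lower bound in (3) is the definition of strong convexity. The upper bound follows by integrating the Lipschitz condition on $\nabla f$ along the segment from $x$ to $y$.

For (4), note that $\psi(x)$ is finite because $\psi$ is proper, and that we may assume $\psi(y)$ is finite. For $0<\eta\le1$, minimality of $x$ and convexity of $\psi$ give
$$
s(x)+\psi(x)\le s\big(x+\eta(y-x)\big)+\psi(x)+\eta\big(\psi(y)-\psi(x)\big).
$$
Subtract the left side, divide by $\eta$, and let $\eta\downarrow0$.

## Appendix B: Proofs of the Extensions

### B.1 Proof of Theorem 2

Condition on $\mathcal F_t$ and $g^t$. Lemma 1 and identity (6) do not involve (2a), so (7) still holds, now with $\hat u-pv^t=u^t-\gamma(g^t-h^\star)$.

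Strong convexity gives $\langle\nabla D(x^t),u^t\rangle\ge D(x^t)+\frac\mu2\|u^t\|^2$. Together with unbiasedness and (8), this yields
$$
\begin{aligned}
\mathbb E\big[\|\hat u-pv^t\|^2\mid\mathcal F_t\big]
&=\|u^t\|^2-2\gamma\langle\nabla D(x^t),u^t\rangle+\gamma^2\,\mathbb E\big[\|g^t-h^\star\|^2\mid\mathcal F_t\big]\\
&\le(1-\gamma\mu)\|u^t\|^2-2\gamma(1-\gamma A)D(x^t)+\gamma^2\big(B\sigma^{(t)}+C\big).
\end{aligned}
$$
Insert this in (7) and add $\gamma^2W$ times (9). The coefficient of $D(x^t)\ge0$ becomes $-2\gamma\big(1-\gamma(A+W\tilde A)\big)\le0$, so that term can be dropped. Since $B+W\tilde B=\beta W$,
$$
\begin{aligned}
\mathbb E[V^{(t+1)}\mid\mathcal F_t]
&\le(1-\gamma\mu)\|u^t\|^2+(1-p^2)\|v^t\|^2+\beta\gamma^2W\sigma^{(t)}+\gamma^2(C+W\tilde C)\\
&\le(1-\rho)V^{(t)}+\gamma^2(C+W\tilde C).
\end{aligned}
$$
The choice of $W$ ensures $\beta<1$, so $\rho\in(0,1]$. Take expectations, iterate, and sum the geometric series. $\square$

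### B.2 Proof of Theorem 3

Use the hypothesis at $y=x^\star$ in place of the first inequality in the proof of Lemma 1. This gives $\langle u^{t+1},v^{t+1}\rangle\le\gamma\delta/p$ when $\theta_t=1$. That outcome has probability $p$, so by (6) the bound (7) increases by $2\gamma\delta$. With Lemma 2 we get $\mathbb E_t[\Psi^{(t+1)}]\le(1-\zeta)\Psi^{(t)}+2\gamma\delta$. Take expectations, iterate, and sum the geometric series. $\square$
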